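# A Constant Number of Particles Suffices: Near-Optimal Blindfolded Travel among Local Obstacles in Well-Connected Free Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Blindfolded Traveler's Problem (BTP), a robot learns whether an edge is valid only by attempting it. We ask how many sample worlds, or particles, can stand in for the prior. We assume a roadmap with polynomial growth and bounded weights, outcomes generated by independent finite-valued cells of bounded range, and free space that is locally connected with high probability. The cells may be hidden, so contacts can be ambiguous, and their laws may vary from place to place.

We prove that a number of particles independent of the roadmap size and the trip length yields, with high probability, a policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+O(1)$. Here OPT is the cost of the best adaptive policy that knows the true prior. Costs are conditioned on the goal being reachable, an event whose probability must be bounded below. The planner makes one shortest path query, and the robot keeps no global belief. The constants are enormous. We also show that neither locality nor connectivity can be dropped. Finally, for translation-invariant lattice priors with integrable detour costs, a policy with no particles is asymptotically optimal under arbitrary correlations.

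## 1 Introduction

We study a robot that must reach a goal among obstacles it can sense only by touching them. Saund, Choudhury, Srinivasa and Berenson [1] modeled this as the Blindfolded Traveler's Problem. Edge validities are correlated, a contact need not reveal its cause, and the robot minimizes expected travel under a prior. They identify the prior as a central difficulty. A hand-built prior may be wrong, and a finite set of example worlds rarely contains the true one.

Consider a corridor with $n$ forks, each blocked on an independent random side. A filter that reweights $k$ particles has refuted all of them after about $\log_2 k$ forks. Tracking the true world in this way takes exponentially many particles. Estimating the prior does not obviously help either. It can have different parameters at every location, and an optimal policy may rely on long chains of inference that a small model error breaks.

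Our main observation is that *in well-connected free space, long chains of inference are worth almost nothing*, even when the posterior has long-range correlations. This lets us answer the following question:

> How many example worlds does a blindfolded traveler need in order to compete with one that knows the prior?

For local obstacles in well-connected free space, the answer is a constant. The particles are used only to price short maneuvers, and one shortest path query fixes the route.

Our contributions are:

- A representation of the prior by additive weights estimated from particles. (Section 4)
- A proof that, under the assumptions of Section 3, constantly many particles give cost $(1+\varepsilon)\mathrm{OPT}+O(1)$, with near-linear planning time. (Section 5.1)
- An asymptotically optimal policy without particles, for translation-invariant lattice priors with integrable detour costs. (Section 5.2)
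- Lower bounds showing that the main theorem needs both locality and connectivity. (Section 5.3)

The results concern trips that are long compared with the robot and the obstacles. Our constants are towers of exponentials, so the main theorem determines how the problem scales and does not give a practical particle count.

## 2 Related Work

The Collision Measure policy of [1] searches a graph whose weights are increased by a collision penalty. The constant-factor analysis in [1] assumes a known prior and compares with sequences of path attempts that return to the start. Saleem et al. [2] add learned occupancy predictors and guarantee completeness. We also search with additive weights, but we compare with every policy.

The related Canadian Traveler's Problem [3] is PSPACE-complete, and the general approximation ratio given in [4] is linear in the size of the graph. For correlated priors, the ratio of Lim et al. [5] grows with the logarithm of the inverse probability of the least likely world. For an occupancy grid this is linear in the number of uncertain cells. Angel et al. [6] route in supercritical percolation with linearly many probes. Our subroutine GO is a version of their method.

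Sample bounds for POMDP policy search, such as PEGASUS [7] and DESPOT [8], grow with the complexity of the competing policies. Local particle filters [9] and short-memory planners [10] rely on decay of correlations or on an observability condition. We assume neither.

Our proof adapts three known ideas: coarse differentiation [11], the use of the chain rule for information to discard old observations [12], and Marton's sequential coupling [13]. Section 5.2 follows the block-expert approach to universal scanning of Cohen, Merhav and Weissman [14].

## 3 Problem Statement

### 3.1 The BTP with a Sampled Prior

Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a connected undirected graph, possibly infinite. Write $|x-y|$ for hop distance and $B(x,R)$ for the closed ball.

Attempting a valid edge $e$ moves the traveler across it at cost $w(e)$. Attempting an invalid edge leaves the traveler in place at cost $2\eta w(e)$, where $\eta\in[0,1]$ locates the blockage. The traveler observes the *outcome*: the validity, $\eta$, and any further sensor readings. Validity does not depend on direction. A *world* lists the outcomes of all possible attempts.

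For start $v_s$ and goal $v_g$, let $c(\pi)$ be the expected cost of policy $\pi$, conditioned on $v_g$ being reachable. Let $\mathrm{OPT}=\inf_\pi c(\pi)$. We make three assumptions.

**(A1) Growth.** We have $1\le w(e)\le\bar w$ and $|B(x,R)|\le(R+1)^d$ for all $e,x,R$.

**(A2) Local causes.** There are independent *cells* $(X_v)_{v\in\mathcal V}$, each with at most $q$ values. The outcome of every attempt from $u$ is a function of the cells in $B(u,r)$.

**(A3) Local connectivity.** The valid subgraph has a component $\mathcal C$, determined by the world, with the following property. For every $x$ and integer $R\ge1$, with probability at least $1-Ae^{-R^\alpha}$:

- (i) $\mathcal C$ meets $B(x,R)$;
- (ii) any two vertices of $\mathcal C\cap B(x,R)$ are joined by a valid path inside $B(x,R^2)$;
- (iii) either $x\in\mathcal C$, or the valid component of $x$ lies in $B(x,R)$.

We call $d,\bar w,q,r,A,\alpha$ the *parameters*, taking $d,r\ge1$ and $q\ge2$ to be integers. The planner knows $\mathcal G$ and the parameters, and it receives $k$ independent sample worlds, the *particles*. It knows neither the cell laws nor the outcome functions.

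### 3.2 Contact-based Planning as an Instance

Consider a rigid robot translating along a lattice roadmap. Let $X_v$ record which of finitely many bounded objects near $v$ are present. Then (A2) holds, with $r$ set by the sizes of the robot and the objects. Edges that share swept volume are correlated, and a contact may have many explanations.

Assumption (A2) does not force beliefs to forget. If the sensor reports the parity of adjacent binary cells, one known cell determines all later cells along the route.

Assumption (A3) permits enclosed pockets and unbounded detours.

**Proposition 1.** *On $\mathbb Z^D$ with $D\ge2$, (A3) holds in each of the following cases.*

*(a) Edges are independently valid, with arbitrary probabilities that are all at least some $p$ above the percolation threshold.*

*(b) (A2) holds, and each edge is invalid with probability at most a sufficiently small $p_0(D,r)>0$.*

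For a fixed-base arm, a single voxel can affect edges across the whole roadmap. Then $r$ is comparable to the diameter, and our bounds say nothing useful.

## 4 Representing the Prior by Weights

Fix an order on vertices for breaking ties, and a shortest hop path between each pair. We use two subroutines that need no prior.

- **SWEEP$(y,\ell)$.** Let $\ell'$ be the larger of $\ell$ and the current distance to $y$. Explore depth-first inside $B(y,\ell'^2)$, attempting every edge of that ball from every vertex reached. Then walk to the reached vertex nearest $y$. This costs $O((\ell'+1)^{2d})$.
- **GO$(y)$.** Call SWEEP$(y',0)$ for each successive vertex $y'$ of the hop path to $y$.

At *scale* $n$, put $R=R(n)=\lceil n^{1/(100d)}\rceil$. A vertex $u$ is *deep* if its valid component leaves $B(u,R)$. The *anchor* of $x$ is the deep vertex of $B(x,R)$ nearest $x$, or $x$ itself if there is none.

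A *leg* is a tuple $(x,y,n,\pi)$ with $|x-y|\le n$, where $\pi$ is a *script*. A script is a deterministic policy that sees only its starting vertex and its own outcomes. It never repeats a failed attempt and may halt at any time. It must halt once it has spent $2n$, or if it starts outside $B(x,R)$.

The *score* of a leg in a world is

$$Y=\sqrt n+\text{cost}+\Lambda\,|\text{end}-y|,\tag{1}$$

where the cost and the end vertex come from running $\pi$ from the anchor of $x$. The constant $\Lambda$ comes from Lemma 1. The score is $O(\Lambda n)$ and depends only on the cells in $B(x,3n+r)$.

## 5 Strategies for Solving the BTP

### 5.1 The Waypoint Strategy

```
Algorithm 1: Waypoints from particles
input: k particles, scales n0 <= L, start v_s, goal v_g
1  for all x, y, n with n0 <= n <= L and |x-y| <= n:
2      find the script of least average score over the particles
3      add an arc x -> y with that average as its weight
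4  compute a shortest route of arcs from v_s to v_g
5  for each leg (x, y, n, script) of the route:
6      SWEEP(x, R(n)); run the script; GO(y)
7  call SWEEP(v_g, l) for l = 1, 2, ... until v_g is reached
```

**Theorem 1.** *For every choice of parameters and all $\varepsilon,\beta>0$, there are $n_0,L,K$ with the following property. Suppose that (A1)–(A3) hold and that $v_g$ is reachable with probability at least $\beta$. Let $\delta\in(0,1)$. Given $k\ge K\ln(2/\delta)$ particles, with probability at least $1-\delta$ Algorithm 1 produces a policy $\hat\pi$ satisfying*

$$c(\hat\pi)\le(1+\varepsilon)\,\mathrm{OPT}+K.$$

*This remains true if the particles are generated from independent cells whose laws are each within total variation distance $1/K$ of the true ones. On a finite graph, planning takes $O(K|\mathcal V|(k+\log|\mathcal V|))$ operations.*

We outline the argument here and give the proof in Appendix A. The difficult part is to show that no policy does much better than the best fixed route.

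Let $\varphi(v)$ be the least total expected score of a route to $v$. Suppose that some policy climbs $\varphi$ at a rate above $1+\varepsilon$ per unit of cost. At a suitable scale, a fastest such policy almost never turns back. A traveler without that policy's memory can then imitate it, by surveying a small neighborhood and guessing the hidden cells there. Prescribing the endpoint of a long imitation costs only logarithmically many bits, and hence few repairs. The result is a single leg whose expected score is less than its gain in $\varphi$, which is impossible.

The particle count is constant because routes with $\ell$ legs number only $e^{O(\ell)}$, and estimation errors at distant legs are independent.

### 5.2 A Mixture of Experts without Particles

If the prior is the same everywhere, the trip itself can supply the training data. The traveler treats scripts as experts and weights them by the costs they incur. Assumption (A2) is then unnecessary.

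**Theorem 2.** *Let $\mathcal G=\mathbb Z^D$ with unit weights and outcomes in a known finite set, and fix $\mathbf u\in\mathbb Z^D\setminus\{0\}$. There are policies $\pi_n$ for traveling from $0$ to $n\mathbf u$ with the following property. Take any translation-invariant prior under which the ends of each edge $e$ are joined by a valid path within distance $\rho_e$ of $e$, where $\mathbb E\rho_e^D<\infty$. Then $c(\pi_n)/\mathrm{OPT}\to1$.*

The rate of convergence may depend on the prior.

### 5.3 Pitfalls

Neither (A2) nor (A3) can be removed from Theorem 1, whatever the planner. In the next theorem, costs are also averaged over the particles.

**Theorem 3.** *(a) For each $n$ divisible by 4, there is a graph with $O(n)$ vertices and a family of priors satisfying (A1) and (A3), with fixed parameters, on which every planner with at most $2^{n/4}/10$ particles costs at least $1.16\,\mathrm{OPT}$ for some prior.*

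*(b) For each $J$, there is a graph with $O(J^3)$ vertices and a family of independent-edge priors satisfying (A1) and (A2), with fixed parameters, on which every planner with at most $\frac12\log_2J$ particles costs at least $(2-o(1))\,\mathrm{OPT}$ for some prior.*

Proposition 1 and Theorems 2 and 3 are proved in Appendix B.

## 6 Conclusions

Under (A1)–(A3), a blindfolded traveler on a long trip can approach the Bayes-optimal cost using a constant number of example worlds. None of them needs to match the true world. The theorem also supports the form of Collision Measure: on a graph with longer arcs, suitable additive weights capture almost all the value of the prior.

Two questions remain open. The first is whether the number of particles can be made polynomial in $1/\varepsilon$. The second is whether a similar theorem holds for fixed-base arms, whose obstacles are local in the workspace but not on the roadmap.

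# Appendix

## A Analysis of the Waypoint Strategy

Assume $\varepsilon\le1/6$. If $\mathcal G$ has diameter below $6L$, its size is bounded and the additive constant in Theorem 1 covers the whole trip. We therefore assume that every vertex has another at distance $3L$. All scales of legs are at most $L$.

We use the following inequality [16]. Let $S$ be a sum of $\ell$ variables in $[0,M]$ that can be split into $\chi$ classes, each consisting of independent variables. Then

$$\Pr(|S-\mathbb ES|\ge u)\le2\exp\!\big(-2u^2/(\chi\ell M^2)\big).\tag{2}$$

### A.1 The Cost of Detours

Let $\rho(z)$ be the least positive integer such that (i)–(iii) hold at $z$ for all radii at least $\rho(z)$. By a union bound, $\rho(z)$ has a stretched exponential tail, uniformly in $z$.

A SWEEP towards $z$ that starts in $\mathcal C$ ends within $\rho(z)$ of $z$. Indeed, if $\ell'\ge\rho(z)$, then by (ii) it reaches all of $\mathcal C\cap B(z,\ell')$, and (i) applies. Otherwise it already starts that close.

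Consequently GO$(y)$, started in $\mathcal C$ with hop path $y_0,\dots,y_\ell=y$, ends within $\rho(y)$ of $y$. Its cost is at most

$$C_1\sum_{i<\ell}(\rho(y_i)+2)^{2d}.\tag{3}$$

**Lemma 1.** *There are $\Lambda\ge1$ and $c>0$, depending only on the parameters, with the following property. For all large $n$ and all $x$, there is an event $\mathsf{Good}(x,n)$ of probability at least $1-e^{-n^c}$ on which:*

*(a) every $z\in B(x,20n)$ has $\rho(z)\le R$, and is deep exactly when it lies in $\mathcal C$;*

*(b) for all $u,y\in B(x,4n)$ with $u\in\mathcal C$, GO$(y)$ from $u$ costs at most $\Lambda|u-y|+n^{1/4}$.*

*Proof.* Let $G_0$ be the event that $\rho\le R$ throughout $B(x,30n)$. Its complement has stretched exponentially small probability. On $G_0$, a vertex $z\in B(x,20n)$ outside $\mathcal C$ is not deep, by (iii). If $z\in\mathcal C$, then (i), applied at a vertex at distance $3R$ from $z$, shows that $z$ is deep. This proves (a).

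Define $\tilde\rho(z)$ as the least $R'\le R$ such that (i)–(iii) hold at $z$ for all radii in $[R',R]$, with the set of deep vertices in place of $\mathcal C$. If there is no such $R'$, put $\tilde\rho(z)=R$. This variable depends only on the cells in $B(z,2R^2)$. On $G_0$ it equals $\rho(z)$ for all $z\in B(x,8n)$, a ball that contains the hop paths in (b). In particular, $\mathbb E(\tilde\rho(z)+2)^{2d}\le C_2$ there.

Put $\Lambda=C_1C_2+1$, and consider (3) with $\tilde\rho$ in place of $\rho$. Apply (2) with $\chi=4R^2+1$, $M=O(R^{2d})$ and deviation $\ell+n^{1/4}$. The sum exceeds $\Lambda\ell+n^{1/4}$ with probability at most $2\exp(-\Omega(n^{1/4}/R^{4d+2}))$. A union bound over $u,y$ proves (b). □

### A.2 A Speed Limit for All Policies

Let $n_0$ be large. It is fixed in Section A.7, independently of $L$. Let $W(x,y,n)$ be the least expected score of a leg with these endpoints and scale, under the true prior. Let $\varphi(v)$ be the shortest route length from $v_s$ to $v$ under the weights $W$, using scales in $[n_0,L]$. Then

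$$\varphi(y)-\varphi(x)\le W(x,y,n)\qquad(n_0\le n\le L,\ |x-y|\le n).\tag{4}$$

The script that halts immediately shows that $\varphi$ changes by at most

$$\lambda=\lceil\sqrt{n_0}+\Lambda(R(n_0)+1)\rceil$$

along any edge. This bound does not depend on $L$. The sublevel sets of $\varphi$ are finite.

A *scenario* consists of:

- a level $h$ and a start vertex with $\varphi\le h$;
- fixed values for the cells in $\{\varphi\le h+\lambda r\}$, with all other cells drawn from the prior;
- a deterministic policy that never repeats a failed attempt.

We measure time by cost. For integer $t$, let $z_t$ be the position after all attempts that began when less than $t$ had been spent. Since weights are at least 1, we have $|z_t-z_{t'}|\le|t-t'|$, and every visited vertex is some $z_t$. Put

$$F_t=\max\{h,\varphi(z_0),\dots,\varphi(z_t)\},\qquad \mathcal K_t=\{v:\varphi(v)\le F_t+\lambda r\}.$$

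The *state* $\sigma_t$ consists of the history up to time $t$ and the values of the cells in $\mathcal K_t$. All outcomes so far depend only on those cells. Hence, given $\sigma_t$, the cells outside $\mathcal K_t$ still have their prior law.

Let $\gamma(n)$ be the supremum of $\mathbb EF_n-h$ over all scenarios. The continuation from any state is again a scenario, possibly with a delayed start. Therefore

$$\mathbb E[F_{t+n}-F_t\mid\sigma_t]\le\gamma(n).\tag{5}$$

It follows that $0\le\gamma(jn)/(jn)\le\gamma(n)/n\le\lambda$ for all integers $j\ge1$.

**Proposition 2.** *There is $L$, depending only on the parameters, $\varepsilon$ and $n_0$, for which $\gamma(L)\le(1+\varepsilon)L$.*

Sections A.3–A.6 prove this. Throughout, $\theta$ is the reciprocal of an integer and is sufficiently small compared with $\varepsilon/(\Lambda^2\lambda)$.

### A.3 A Fastest Policy Rarely Turns Back

**Lemma 2.** *There are $\tau>0$ and an integer $j_0$, depending only on $\theta,\varepsilon,\lambda$, with the following property. Let $N$ be a multiple of $a$, suppose $\kappa=\gamma(a)/a\ge1+\varepsilon$, and take a scenario with $\mathbb EF_N-h\ge(\kappa-\tau)N$. Call a time $t\in\{0,a,\dots,N-a\}$* steady *if $F_t\le\varphi(z_t)+\lambda a$ and*

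$$\frac{\varphi(z_{t'})-\varphi(z_t)}{t'-t}\ge1+\frac\varepsilon2\quad\text{for all integers }t'\in[0,N]\text{ with }|t'-t|\ge j_0a.\tag{6}$$

*Then a uniformly random such $t$ is unsteady with probability at most $\theta$.*

*Proof.* For $0\le i<N/a$, write

$$(F_{(i+1)a}-F_{ia})/a=\kappa-f_i+\xi_i,$$

where $\kappa-f_i$ is the conditional mean given $\sigma_{ia}$. By (5), $f_i\ge0$. By hypothesis, $\mathbb E\sum_if_i\le\tau N/a$. The $\xi_i$ are martingale differences bounded by $\lambda$.

Put $\zeta=\varepsilon/(20\lambda)$ and $\tau=\theta\zeta/4$. Consider two conditions on an index $i$.

1. The average of $f$ over every interval of indices containing $i$ is at most $\zeta$.
2. Whenever $|i'-i|\ge j_0-1$, the sum of $\xi$ over the periods between times $ia$ and $i'a$ has absolute value at most $\zeta|i'-i|$.

By the discrete Hardy–Littlewood maximal inequality, at most $2\sum_if_i/\zeta$ indices violate the first condition. Their expected fraction is at most $\theta/2$. By Azuma's inequality, the second condition fails with probability at most $\sum_{j\ge j_0-1}4e^{-\zeta^2j/(2\lambda^2)}$. This is at most $\theta/2$ for large $j_0$. It remains to show that the two conditions make $ia$ steady.

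Call $F_{ia}-\varphi(z_{ia})$ the *lag* at $i$. It changes by at most $\lambda a$ per period. If it is at least $\lambda a$, then $F$ cannot rise in that period, so $f_i=\kappa>1$.

Condition 1 therefore makes the lag at $i$ less than $\lambda a$. For another index $i'$, put $j=|i'-i|$. At most $\zeta(j+1)$ indices from $i$ to $i'$ have lag at least $\lambda a$. So the lag at $i'$ is at most $\lambda a(1+\zeta(j+1))$.

For $j\ge j_0-1$, the increase of $\varphi$ from the earlier of the times $ia,i'a$ to the later is thus at least

$$a\big[\kappa j-\zeta(j+1)-\zeta j-\lambda(1+\zeta(j+1))\big]\ge a\big[(1+\tfrac34\varepsilon)j-\lambda\big].$$

Any $t'\in[0,N]$ is within $a$ of some $i'a$, and this rounding changes $\varphi$ by at most $\lambda a$. Taking $j_0\ge1+8(\lambda+1)/\varepsilon$ gives (6). □

Put $b=(j_0+\lambda)a+2\lambda r$. If $t$ is steady, then

$$\varphi(z_{t'})>F_t+2\lambda r\qquad\text{for }t+b\le t'\le N.\tag{7}$$

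Attempts from these positions involve no cell of $\mathcal K_t$.

### A.4 Choosing the Scales

Given $a$, choose multiples $m_1<m_2<\cdots$ of $a/\theta$ such that the radii $R_j=R(m_j^2)$ satisfy $R_{j+1}\ge m_j$. Take $m_1$ large enough that all statements below made "for large $m$" hold for $m\ge m_1$. In particular, we require

$$m^2\ge n_0,\qquad R(m^2)\ge b,\qquad\theta m\ge j_0a,\qquad\theta m>2\lambda(2R(m^2)+r).$$

Put $J=\lceil(b+r+1)^d\ln q/\theta^2\rceil$ and $N(a)=2m_J^2$.

Define $a_0=1$ and $a_{i+1}=N(a_i)$, and let $L=a_{\lceil2\lambda/\tau\rceil}$. None of these choices depends on the instance or on $\varphi$.

Suppose, for a contradiction, that $\gamma(L)>(1+\varepsilon)L$. The ratios $\gamma(a_i)/a_i$ for $a_i\le L$ are nonincreasing and lie in $[1+\varepsilon,\lambda]$. Two consecutive ones therefore differ by at most $\tau/2$. This gives $a$, $N=N(a)$ and a scenario to which Lemma 2 applies. Fix them.

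Let $\mathcal O(z,R)$ record the set $\mathcal C\cap B(z,R)$ and the outcomes of all attempts from that set. Under the prior, define the conditional mutual information

$$\iota_j(z)=I\big(X_{B(z,b+r)};\ \mathcal O(z,R_{j+1})\ \big|\ \mathcal O(z,R_j)\big).$$

The records are nested. By the chain rule, $\sum_{j\le J}\iota_j(z)$ is at most the entropy of $X_{B(z,b+r)}$, which is at most $J\theta^2$. Hence some $j\le J$ satisfies

$$\mathbb E\,\iota_j(z_t)\le\theta^2\qquad\text{for }t\text{ uniform in }\{0,a,\dots,N-a\}.\tag{8}$$

Fix this $j$, and write $m=m_j$, $n=m^2$, $R=R_j$ and $\Delta=\lambda(2R+r)$. Note that $n_0\le n\le N/2\le L$.

### A.5 Imitating a Policy without Its Memory

Let $\sigma$ be a state of the scenario at a time $t\le N-m$ divisible by $a$, with position $z$. Let $\Psi$ be the history from time $t$ to time $t+(1-\theta)m$, and let $P_\sigma$ be its law given $\sigma$.

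The following *trial* tries to produce such a history in a separate world $X$, which we call real.

1. **Survey.** Record the deep vertices of $B(z,R)$ in $X$ and the outcomes of all attempts from them.
2. **Rehearse.** Draw cells $X'$ on $B(z,b+r)$ from the prior conditioned on $\mathcal O(z,R)$ being equal to the record. Abort if that event has probability zero. Simulate the policy from time $t$ to $t+b$, using the values in $\sigma$ on $\mathcal K_t$ and $X'$ elsewhere. Abort unless the resulting position $u$ is a recorded vertex.
3. **Perform.** Continue the policy from $u$ with outcomes from $X$ until time $t+(1-\theta)m$. Abort before any attempt from a vertex with $\varphi\le F_t+2\lambda r$. Output the combined history.

Let $\mu_\sigma(\psi)$ be the probability of output $\psi$ when $X$ has the prior law.

**Lemma 3.** *For large $m$,*

$$\sum_\psi(P_\sigma(\psi)-\mu_\sigma(\psi))^+\le\Pr(t\text{ unsteady}\mid\sigma)+\sqrt{\iota_j(z)}+2e^{-n^c}.$$

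*Proof.* Consider an ideal trial that uses $\mathcal O(z,R)$ as its record and the real cells in place of $X'$. Also form a patched world, equal to $\sigma$ on $\mathcal K_t$ and to $X$ elsewhere. The patched world has the law of the scenario's world given $\sigma$, so its history $\Psi$ has law $P_\sigma$.

Suppose that $t$ is steady in the patched run and that $X$ satisfies $\mathsf{Good}(z,n)$. The ideal rehearsal agrees with the patched run. By (7), all later outcomes of that run up to time $N$ agree with those in $X$.

From $u$ until time $t+(1-\theta)m$, the run therefore follows edges that are valid in $X$. By (6), it raises $\varphi$ by at least $(1-\theta)m-\lambda b>\lambda R$. So $u$ is deep in $X$, and hence lies in $\mathcal C$. Since $u\in B(z,b)\subseteq B(z,R)$, the ideal trial does not abort, and it outputs $\Psi$.

The ideal output is a function of the pair $(X_{B(z,b+r)},\mathcal O(z,R_{j+1}))$, because step 3 stays in $\mathcal C\cap B(z,m)$. Now resample the first coordinate given $\mathcal O(z,R)$. The relative entropy of the original pair with respect to the new pair is exactly $\iota_j(z)$. By Pinsker's inequality, the output law changes by at most $\sqrt{\iota_j(z)}$ in total variation.

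Finally, the actual record equals $\mathcal O(z,R)$ on $\mathsf{Good}(z,n)$. Adding the errors proves the lemma. □

We also need to know which real cells a trial reads. The survey reads only $B(z,2R+r)$, the rehearsal reads none, and step 3 stays above level $F_t\ge\varphi(z)$. So every cell read satisfies

$$\varphi(z)-\Delta\le\varphi\le\varphi(z)+\lambda m+\Delta.\tag{9}$$

If the trial outputs $\psi$, the upper bound improves to $\Delta$ plus the maximum of $\varphi$ along $\psi$, including at $z$.

### A.6 Steering to a Fixed Waypoint

Choose $t_0$ uniformly among the multiples of $a$ in $[0,N/2)$, and run the scenario. Put $x=z_{t_0}$, $y=z_{t_0+n}$ and $t_i=t_0+im$. For $0\le i<m$, the time $t_i$ is uniform on half of the times in Lemma 2. The bounds in that lemma and in (8) therefore hold for $t_i$ with an extra factor of 2. In particular,

$$\mathbb E[\varphi(y)-\varphi(x)]\ge(1+\varepsilon/2)n-2\theta(\lambda+2)n.\tag{10}$$

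For each value of $(t_0,\sigma_{t_0},y)$, we build a randomized script from $x$ to $y$. It operates in a real world drawn independently from the prior.

**A virtual run.** Let $Q$ be the law of the scenario conditioned on $\sigma_{t_0}$ and on $z_{t_0+n}=y$. We generate a run with law $Q$ in $m$ blocks. We maintain a ceiling $H$, initially $-\infty$, that bounds $\varphi$ on all real cells read so far.

At block $i$, let $\sigma=\sigma_{t_i}$ and $z=z_{t_i}$. Let $Q_\sigma$ be the law of the next history $\Psi$ under $Q$, given $\sigma$.

- If $\varphi(z)-\Delta\le H$, the block is *skipped*. Draw $\Psi$ from $Q_\sigma$.
- Otherwise run the trial. If it outputs $\psi$, the block is *accepted* with probability $\min\{1,Q_\sigma(\psi)/\mu_\sigma(\psi)\}$. In that case set $\Psi=\psi$ and $H\leftarrow\max\{H,\ \Delta+\max_\psi\varphi\}$.
- If the trial aborts or its output is not accepted, the block *fails*. Draw $\Psi$ in proportion to $(Q_\sigma-\mu_\sigma)^+$, and set $H\leftarrow\max\{H,\ \varphi(z)+\lambda m+\Delta\}$.

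Then draw $\sigma_{t_{i+1}}$ from $Q$ given $\sigma$ and $\Psi$. After the last block, extend the run to time $N$ according to $Q$.

Everything generated before a block is determined by random coins and by real cells with $\varphi\le H$. The cells above $H$ therefore retain their prior law. By (9), a trial reads only such cells, so its conditional output law is $\mu_\sigma$.

Since $\min(Q_\sigma,\mu_\sigma)+(Q_\sigma-\mu_\sigma)^+=Q_\sigma$, the virtual run has law $Q$. Averaged over $(\sigma_{t_0},y)$, it has the original law of the scenario.

**Few blocks fail.** Given the past, a block fails with probability at most

$$\sum_\psi(Q_\sigma-\mu_\sigma)^+\le\|Q_\sigma-P_\sigma\|_{TV}+\sum_\psi(P_\sigma-\mu_\sigma)^+.$$

Fix $t_0$, and write $\mathbb H$ for entropy. The history of block $i$ is part of $\sigma_{t_{i+1}}$, so

$$\sum_i\mathbb E\,\mathrm{KL}(Q_{\sigma_{t_i}}\|P_{\sigma_{t_i}})\le\sum_i\big[\mathbb H(y\mid\sigma_{t_i})-\mathbb H(y\mid\sigma_{t_{i+1}})\big]\le d\ln(n+1).$$

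By Pinsker's inequality and Cauchy–Schwarz, the total variation terms sum in expectation to at most $\sqrt{md\ln(n+1)}$. For large $m$ this is at most $\theta m$. By Lemmas 2 and 3 and by (8), the other terms sum to at most $5\theta m$. So at most $6\theta m$ blocks fail in expectation.

**Few blocks are skipped.** Suppose that $t_i$ is steady and that none of the previous $\lambda$ blocks failed.

Every earlier accepted history ends by time $t_i-\theta m$. By (6), it contributes at most $\varphi(z_{t_i})-\theta m+\Delta$ to $H$. Every earlier failed block starts by time $t_i-(\lambda+1)m$, and so contributes at most $\varphi(z_{t_i})-m+\Delta$. Both bounds are below $\varphi(z_{t_i})-\Delta$, so block $i$ is not skipped.

Thus the number $Z$ of blocks that are not accepted satisfies

$$\mathbb EZ\le(6(\lambda+1)+2)\,\theta m.$$

**The script.** Start at the anchor of $x$. For each block, call GO$(z_{t_i})$ and SWEEP$(z_{t_i},R)$, and use the vertices reached in $B(z_{t_i},R)$ as the survey. If the trial reaches step 3, walk to $u$ through the swept region and perform that step physically. After the last block, call GO$(y)$. Failed attempts are remembered and not repeated.

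On $\mathsf{Good}(x,n)$, the traveler stays in $\mathcal C$, and each sweep obtains exactly the survey. The script therefore carries out the construction above.

Each block costs $O(R^{2d})$ for sweeping and walking to $u$, and at most $m+2\bar w$ for step 3. The next GO covers distance at most $\theta m$ after an accepted block, and at most $3m$ otherwise. By Lemma 1(b), for large $m$ the total cost is at most

$$(1+2\Lambda\theta)n+3\Lambda mZ,$$

and the script ends within $R$ of $y$.

On this event, the budget $2n$ is reached only if $Z\ge m/(6\Lambda)$. By Markov's inequality, this has probability $O(\Lambda\lambda\theta)$. In every world the score is $O(\Lambda n)$. Hence $\mathbb EY\le(1+O(\Lambda^2\lambda\theta))n$.

For each $(t_0,\sigma_{t_0},y)$, some fixed choice of the coins gives a deterministic script whose expected score is no larger. By (4),

$$\mathbb E[\varphi(y)-\varphi(x)]\le\mathbb E\,W(x,y,n)\le(1+O(\Lambda^2\lambda\theta))\,n.$$

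For our choice of $\theta$ this contradicts (10), which proves Proposition 2. □

### A.7 Proof of Theorem 1

In this section, $O(1)$ may also depend on $\varepsilon$, $\beta$ and $L$.

**Lower bound on OPT.** Take any policy. We may assume that it never repeats a failed attempt. Conditioned on its coins and on the cells in $\mathcal K_0$, it is a scenario with $h=0$.

Put $T=L\lfloor\varphi(v_g)/((1+2\varepsilon)L)\rfloor$. Reaching $v_g$ at cost at most $T$ requires $F_T\ge(1+2\varepsilon)T$. By (5), Proposition 2 and Azuma's inequality, this has probability at most $e^{-\varepsilon^2T/(2\lambda^2L)}$. Conditioning on reachability multiplies this probability by at most $1/\beta$. Therefore

$$\mathrm{OPT}\ge\frac{\varphi(v_g)}{1+2\varepsilon}-O(1).\tag{11}$$

**Estimating all routes at once.** Each attempt has boundedly many possible outcomes, and each script makes boundedly many attempts. So at most $B_0=O(1)$ legs start at any vertex, and at most $B_0^\ell$ routes with $\ell$ legs start at $v_s$.

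Fix such a route with distinct waypoints. Let $S\ge\ell$ be its total expected score under the true prior, and let $\hat S$ be its average total score over the particles. Scores lie in $[0,Y_{\max}]$ with $Y_{\max}=O(1)$. By (A1), the legs split into $\chi=O(1)$ classes within which they depend on disjoint sets of cells.

Apply (2) to all $k\ell$ scores. For $k\ge K\ln(2/\delta)$ with $K$ large,

$$\Pr(|\hat S-\mathbb E\hat S|>\varepsilon\ell)\le2e^{-2k\varepsilon^2\ell/(\chi Y_{\max}^2)}\le2\big(\delta/(4B_0)\big)^\ell.$$

Each score depends on $O(1)$ cells. So even with the permitted error in the cell laws, $|\mathbb E\hat S-S|\le\varepsilon\ell$ for large $K$.

Sum over routes and over $\ell$. With probability at least $1-\delta$, every such route has $|\hat S-S|\le2\varepsilon S$. Shortest routes have distinct waypoints, so the chosen route then satisfies

$$S\le\frac{1+2\varepsilon}{1-2\varepsilon}\,\varphi(v_g).\tag{12}$$

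**Executing the route.** First suppose that $v_s\in\mathcal C$. Each leg $(x,y,n,\pi)$ then starts in $\mathcal C$, within $\rho(x)$ of $x$. On $\mathsf{Good}(x,n)$, its first sweep ends at the anchor. Since $O(R^{2d})+n^{1/4}\le\sqrt n$ for large $n$, Lemma 1 bounds the cost of the leg by its score $Y$.

In any world with $v_s\in\mathcal C$, (3) bounds the cost of the leg by a constant times

$$n+\sum_{z\in B(x,\,5n+2\rho(x))}(\rho(z)+2)^{2d}.$$

By the tail bound on $\rho$, this quantity has second moment polynomial in $n$. By Cauchy–Schwarz, its expected contribution outside $\mathsf{Good}(x,n)$ is at most $\mathrm{poly}(n)\,e^{-n^c/2}$. Fix $n_0$ so that this is at most $\varepsilon\beta$ for all $n\ge n_0$. This choice does not involve $L$. Line 7 of the algorithm costs at most a polynomial in $\rho(v_g)$.

Now suppose that $v_g$ is reachable but $v_s\notin\mathcal C$. The traveler's component lies in $B(v_s,\rho(v_s))$. By (12), the number of legs is at most $2\lambda|v_s-v_g|\le2\lambda\rho(v_s)$. The whole trip therefore costs at most a polynomial in $\rho(v_s)$, and this case contributes $O(1)$.

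Finally, the scores along the route are bounded and locally dependent, so their sum has variance $O(\ell)$. Conditioning on an event of probability at least $\beta$ raises its mean by at most $\sqrt{O(\ell)/\beta}\le\varepsilon\ell+O(1)$. Altogether,

$$c(\hat\pi)\le S+2\varepsilon\ell+O(1)\le(1+2\varepsilon)S+O(1).$$

Combine this with (11) and (12), and rescale $\varepsilon$.

For the running time, there are $O(|\mathcal V|)$ arcs. For each arc it suffices to examine the $O(1)$ scripts that halt on any outcome absent from the particles, at cost $O(k)$ each. Dijkstra's algorithm then finds the route. □

## B Remaining Proofs

### B.1 Proof of Proposition 1

Small radii can be absorbed into $A$, so let $R$ be large.

**(a)** Couple the valid edges so that they contain Bernoulli percolation $\omega_p$, with infinite cluster $\mathcal C_p$. We use three facts about supercritical percolation.

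- A boundary vertex of a half-space lies in an infinite cluster of that half-space with positive probability [17].
- The probability that a given vertex lies in a finite cluster of radius at least $\ell$ decays exponentially in $\ell$ [17].
- For some constant $C$, the probability that $u$ and $v$ are connected, but by no path of length at most $C|u-v|$, decays exponentially in $|u-v|$ [18].

We claim that, except with probability $e^{-\Omega(\sqrt R)}$, if the valid component of $x$ leaves $B(x,R)$ then $x$ is joined to $\mathcal C_p$ inside that ball.

Put $\ell=\lceil\sqrt R\rceil$. Reveal both configurations in the successive cubes $x+[-i\ell,i\ell]^D$ contained in $B(x,R)$. There are $\Omega(\sqrt R)$ of these. Whenever $x$ is joined inside a cube to its boundary, select one such boundary vertex. With probability bounded below, its outward edge lies in $\omega_p$ and continues in $\omega_p$ to distance $\ell-1$ within the half-space beyond. This event uses only unrevealed edges of the next cube. So some stage succeeds, except with the stated probability. The second fact and a union bound then prove the claim.

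The claim shows that there is a unique infinite valid component $\mathcal C$, and it gives (iii). Applied with all edges valid, it gives (i), even for $\mathcal C_p$.

For (ii), use the claim to join each of the two vertices to $\mathcal C_p\cap B(x,2R)$. By (i), $\mathcal C_p$ has a vertex at distance between $4R$ and $6R$ from $x$. By the third fact, both vertices are joined to it inside $B(x,O(R))\subseteq B(x,R^2)$. The union bounds cost only polynomial factors.

**(b)** Call a vertex *bad* if it touches an invalid edge. Group bad vertices into clusters, allowing diagonal adjacency. A path of $\ell$ vertices contains $\Omega(\ell)$ vertices with independent statuses. For small $p_0$, counting paths therefore gives an exponential tail for cluster diameters.

*Fill* each cluster by adding the vertices that it separates from infinity. Filled clusters are nested or disjoint. Let $U$ be the set of vertices outside all of them. The outer boundary of a maximal filled cluster, including diagonal neighbors, lies in $U$ and is connected in $\mathbb Z^D$ [19].

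Any lattice path between vertices of $U$ can be rerouted along these boundaries into a valid path. Let $\mathcal C$ be the valid component containing $U$.

Except with probability $e^{-\Omega(R)}$, every filled cluster meeting $B(x,4R)$ has diameter at most $R/2$. A path that leaves a maximal filled cluster enters $U$. This gives (i) and (iii), and rerouting gives (ii). □

### B.2 Proof of Theorem 2

The traveler can cross any edge $e$ by exploring balls of doubling radius, at cost $O((\rho_e+1)^D)$. Call this *hopping*. Its cost is integrable.

Let $\mathrm{OPT}_n$ be the optimum for goal $n\mathbf u$. By translation invariance, this finite sequence is subadditive. So $\mathrm{OPT}_n/n\to\nu=\inf_n\mathrm{OPT}_n/n\ge1$.

Divide the trip into $N=\lfloor n/M\rfloor$ stages of displacement $M\mathbf u$, where $M\ge2$, and hop the remainder. An *expert* is a deterministic policy, translated to the current stage, that uses only that stage's outcomes and never repeats a failed attempt. It runs until it reaches the end of the stage or has spent $M^2$. If it has not arrived, it retraces its moves and hops along a fixed periodic path, at cost $S_i$ in stage $i$. The experts form a finite set $\Pi_M$ that does not depend on the prior.

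Define an expert's loss as its cost, capped at $4M^2$. The cost exceeds the loss by at most $S_i\mathbf 1[S_i>M^2]$. The world determines all losses in advance.

Select experts with Exp3 [15]. For any fixed sequence of losses in $[0,4M^2]$, its expected regret is at most

$$12M^2\sqrt{N|\Pi_M|\ln|\Pi_M|}.$$

Let $M=M(n)\to\infty$ so slowly that this bound is $o(n)$ and $M=o(n)$. This defines $\pi_n$.

Fix $\varepsilon>0$. Choose $m$ and a deterministic policy that reaches $m\mathbf u$ at expected cost at most $(\nu+\varepsilon)m$. Concatenate $\lfloor M/m\rfloor$ translates of it and hop the rest of the stage. The resulting cost $U_i$ has mean at most $(\nu+\varepsilon)M+O(m)$.

Averages of identically distributed integrable variables are uniformly integrable, whatever their dependence. Hence $U_i/M$ and $S_i/M$ are uniformly integrable as $M$ varies. The events $U_i\ge M^2$ and $S_i>M^2$ have probability $O(1/M)$.

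The corresponding expert costs at most $U_i+\mathbf 1[U_i\ge M^2](U_i+S_i)$, whose mean is at most $(\nu+\varepsilon)M+o(M)$. The excess of cost over loss also has mean $o(M)$. Summing over stages gives $c(\pi_n)\le(\nu+\varepsilon+o(1))n$. Since $\varepsilon$ is arbitrary, the theorem follows. □

### B.3 Proof of Theorem 3

**(a)** Join $n$ four-cycles in series at opposite corners, with unit weights. In each cycle, exactly one of the two edges leaving the entry corner is invalid, with $\eta=1$. A world is thus a string in $\{0,1\}^n$. Assumptions (A1) and (A3) hold for every prior.

Draw a list of $2^{n/4}$ independent uniform strings, and let the prior choose a uniform index in the list. A traveler who knows the list follows the majority of the consistent entries. Each collision at least halves their number. So $\mathrm{OPT}\le2n+2(n/4)=2.5n$.

With probability at least $0.9$, the true index differs from the index of every particle. The world is then uniform and independent of the particles, so the first attempt in each cycle fails with probability $1/2$. Averaged over lists, any planner costs at least $2n+0.9n=2.9n$. Some list therefore gives ratio at least $2.9/2.5=1.16$.

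**(b)** Take $J$ parallel corridors of $J^2$ unit edges each. Join their left ends by a path, and their right ends by another. This is a subgraph of $\mathbb Z^2$. The start and the goal are the two ends of the first corridor.

The last edge of each corridor is a door. One door, with uniformly random index $j^*$, is always valid. The other doors are independently valid with probability $1/2$, and all remaining edges are valid. Each value of $j^*$ defines a prior with $\mathrm{OPT}\le J^2+2J$.

Given the particles, $j^*$ is uniform among the doors that are valid in all of them. The first door attempted is therefore $j^*$ with probability at most

$$\mathbb E\,\frac1{1+\mathrm{Bin}(J-1,2^{-k})}\le\frac{2^k}J\le J^{-1/2}.$$

So that door is invalid with probability at least $1/2-o(1)$, and the trip then costs at least $3(J^2-1)$. The trip always costs at least $J^2$. For some $j^*$, the expected cost is thus at least $(2-o(1))J^2$. □
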